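# The Worst-Case Bayes Error of Two Log-Concave Classes with Given Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the means and covariance matrices of two classes, the minimax probability machine finds a hyperplane whose error is controlled by a margin $\kappa_*$. We ask how far any classifier can improve on this hyperplane when the classes are equally likely and have log-concave densities. We show that the worst-case Bayes error is $\exp(-\Theta(1+\kappa_*+\Delta))$, where $\Delta$ is a log-determinant divergence between the covariance matrices and the constants are universal. The lower bound on the error is an explicit example. The upper bound rests on a new inequality: the Bhattacharyya distance between two log-concave densities is at least a universal multiple of that between centered Gaussians with the same covariances. If the classes have comparable spread along the normal to the hyperplane, the possible improvement is a factor $\exp(\Theta(\Delta))$, up to a polynomial in $1+\kappa_*$. In general, no classifier built from the two moments alone reaches the optimal order of the exponent. A Gaussian kernel classifier reaches it, given the exact class means in feature space and a randomly perturbed input.

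**Keywords:** classification, Bayes error, log-concave distributions, moment bounds, kernel methods

## 1 Introduction

Suppose that two classes in $\mathbb R^n$ are described by their means and covariance matrices. The minimax probability machine (MPM) of Lanckriet et al. (2002) turns this description into a hyperplane that errs with probability at most $1/(1+\kappa_*^2)$, whatever the distributions are. Without further assumptions, little can be gained by leaving hyperplanes behind. Both classes may place this much mass on a common point, so even the Bayes classifier improves the guarantee by at most a factor of two.

For Gaussian classes the situation is different. Lanckriet et al. show that the best hyperplane stays the same, but a nonlinear classifier can also exploit the difference between the covariance matrices. Even when the means coincide, the Bayes error is exponentially small in

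$$\Delta(\Sigma_x,\Sigma_y)=\log\det\frac{\Sigma_x+\Sigma_y}{2}-\frac12\log\det(\Sigma_x\Sigma_y).$$

In this paper we show that log-concavity alone produces this effect. Our main tool is a recent theorem of Letwin (2026, Theorem 1.2; see also Chen and Klartag, 2026):

$$\operatorname{Var}(u^TMu)\le 8\operatorname{Tr}(M\Sigma M\Sigma),\tag{1}$$

where $u$ is a centered log-concave random vector with covariance $\Sigma$ and $M$ is any symmetric matrix. Any universal constant in place of 8 would serve, so the Kannan–Lovász–Simonovits inequality (Bizeul et al., 2026) could be used instead. Inequality (1) limits how fast a covariance matrix can move under an infinitesimal change of density. We extend it to two log-concave densities whose overlap may be exponentially small.

One consequence is a formula, correct up to universal constants, for the exponent of the worst-case Bayes error. The means enter only through the MPM margin, and the covariances contribute the same term as for Gaussians.

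A second feature is that the result cannot be obtained from the concentration of a statistic chosen using the moments alone. With equal means and covariances $I$ and $2I$, every fixed classifier has error at least $e^{-O(\sqrt n)}$ on some log-concave pair. Yet every such pair has Bayes error $e^{-\Omega(n)}$.

The paper is organized as follows. Section 2 presents the example and the main result, and relates them to earlier work. Section 3 proves the underlying inequality between covariances and relative entropy. Section 4 treats kernels. Two computations are deferred to the appendices.

## 2 The Worst-Case Bayes Error

We set up the problem in Section 2.1 and give the result in Section 2.2. Section 2.3 interprets it geometrically, Section 2.4 examines the assumptions, and Section 2.5 discusses related bounds.

### 2.1 Problem Definition

Let the classes $x$ and $y$ be equally likely, with densities $p$ and $q$, means $\bar x$ and $\bar y$, and positive definite covariance matrices $\Sigma_x$ and $\Sigma_y$. A density is *log-concave* if it equals $e^{-V}$ for a convex $V:\mathbb R^n\to(-\infty,\infty]$. This property is preserved by convolution and by surjective linear maps (Prékopa, 1973). We wish to determine

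$$\varepsilon_*=\sup_{p,q}\ \varepsilon(p,q),\qquad \varepsilon(p,q)=\frac12\int\min(p,q),$$

where the supremum is over log-concave densities with the given moments. The Bayes error $\varepsilon(p,q)$ is the smallest error of any classifier, including one that knows $p$ and $q$.

The MPM margin is

$$\kappa_*=\max_{a\ne0}\frac{a^T(\bar x-\bar y)}{\sqrt{a^T\Sigma_xa}+\sqrt{a^T\Sigma_ya}}.$$

Fix a maximizer $a_*$, which can be any nonzero vector if $\bar x=\bar y$. Let $\sigma_x$ and $\sigma_y$ be the standard deviations of $a_*^Tx$ and $a_*^Ty$. Put

$$w_x=\frac{\sigma_x}{\sigma_x+\sigma_y},\qquad w_y=1-w_x,\qquad w=\min(w_x,w_y).$$

The functions $t_x(z)=a_*^T(\bar x-z)/\sigma_x$ and $t_y(z)=a_*^T(z-\bar y)/\sigma_y$ have mean 0 and variance 1 under their respective classes. They satisfy

$$w_xt_x(z)+w_yt_y(z)=\kappa_*\quad\text{for all }z.\tag{2}$$

The MPM hyperplane is $\{t_x=t_y=\kappa_*\}$. It contains the point

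$$z_*=\bar x-\kappa_*\Sigma_xa_*/\sigma_x=\bar y+\kappa_*\Sigma_ya_*/\sigma_y,\tag{3}$$

where the second equality is the first-order optimality condition for $a_*$.

A real log-concave variable $t$ with mean 0 and variance 1 satisfies (Lovász and Vempala, 2007)

$$\Pr\{t\ge s\}\le e^{1-s},\qquad s\ge0.\tag{4}$$

The centered exponential law has tail $e^{-1-s}$. Hence the worst-case error of the MPM hyperplane over log-concave classes lies between $e^{-1-\kappa_*}$ and $e^{1-\kappa_*}$.

We abbreviate $\Delta(\Sigma_x,\Sigma_y)$ to $\Delta$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\Sigma_x^{-1}\Sigma_y$, then

$$\Delta=\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}=-\frac12\sum_i\log(1-\delta_i^2),\qquad\delta_i=\frac{\lambda_i-1}{\lambda_i+1}.\tag{5}$$

The function $\sqrt{\Delta(\cdot,\cdot)}$ is a metric on positive definite matrices (Sra, 2016).

We write $\Sigma_p$ for the covariance matrix of a density $p$. The relative entropy is $D(r\|p)=\int r\log(r/p)$, and the Bhattacharyya distance is $B(p,q)=-\log\int\sqrt{pq}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes a universal constant that may change between occurrences.

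### 2.2 Main Result

We begin with the example.

**Lemma 1** *For any means and positive definite covariance matrices, there are log-concave densities $p,q$ with these moments and $\varepsilon(p,q)\ge\frac1{32}e^{-\kappa_*-\Delta}$.*

**Proof of lemma:** Let $g_x$ and $g_y$ be the densities of $\mathcal N(z_*,\Sigma_x)$ and $\mathcal N(z_*,\Sigma_y)$. Let $\phi$ be the standard normal density, and let $h(t)=e^{-1-t}\mathbf 1\{t\ge-1\}$. Define

$$p=g_x\,\frac{h(t_x)}{\phi(t_x-\kappa_*)},\qquad q=g_y\,\frac{h(t_y)}{\phi(t_y-\kappa_*)}.$$

In the coordinates $\Sigma_x^{-1/2}(z-\bar x)$, the function $t_x$ is the component along a unit vector, and by (3) the point $z_*$ is $\kappa_*$ times that vector. Thus $p$ is the product of $h$ in this direction and a standard Gaussian on the orthogonal complement. It is log-concave and has the required moments. The same holds for $q$.

On the slab $H=\{z:|a_*^T(z-z_*)|\le\min(\sigma_x,\sigma_y)\}$ we have $s=t_x-\kappa_*\ge-1$. Therefore

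$$p/g_x=\sqrt{2\pi}\,e^{-1-\kappa_*-s+s^2/2}\ge\sqrt{2\pi}\,e^{-3/2-\kappa_*}\ge\tfrac12e^{-\kappa_*}$$

on $H$, and likewise for $q/g_y$.

Next, $\sqrt{g_xg_y}$ is $e^{-\Delta/2}$ times the density of $\mathcal N(z_*,2N)$, where

$$N=(\Sigma_x^{-1}+\Sigma_y^{-1})^{-1},\qquad N\preceq\Sigma_x,\quad N\preceq\Sigma_y.\tag{6}$$

This Gaussian gives $H$ probability at least $\int_{|s|\le1/\sqrt2}\phi>1/2$. By the Cauchy–Schwarz inequality and $\int\max(g_x,g_y)\le2$,

$$\int_H\min(g_x,g_y)\ge\frac12\Big(\int_H\sqrt{g_xg_y}\Big)^2\ge\frac18e^{-\Delta}.$$

Hence $\varepsilon(p,q)\ge\frac12\cdot\frac12e^{-\kappa_*}\cdot\frac18e^{-\Delta}$. □

To show that no example is much worse, we need the following inequality, which is proved in Section 3.

**Theorem 2** *There is a universal constant $c_0>0$ such that, for every $n$ and all log-concave densities $p,r$ on $\mathbb R^n$,*

$$D(r\|p)\ge c_0\,\Delta(\Sigma_p,\Sigma_r).$$

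We can now state the main result.

**Theorem 3** *Let $c=c_0/4$. All log-concave densities $p,q$ on $\mathbb R^n$ satisfy*

$$B(p,q)\ge c\,\Delta(\Sigma_p,\Sigma_q).\tag{7}$$

*For any means and positive definite covariance matrices,*

$$\frac1{32}e^{-\kappa_*-\Delta}\ \le\ \varepsilon_*\ \le\ \min\Big\{e^{1-\kappa_*},\ \ \tfrac12e^{-c\Delta},\ \ 2(1+3\kappa_*)^2e^{-\kappa_*-cw\Delta}\Big\}.\tag{8}$$

*In particular, $\log(1/\varepsilon_*)$ lies between two positive universal multiples of $1+\kappa_*+\Delta$.*

Thus no classifier improves the log-concave guarantee of the MPM hyperplane by more than a factor $Ce^{\Delta}$. The Bayes classifier improves it by at least a factor $e^{cw\Delta}/(C(1+\kappa_*)^2)$.

**Proof of theorem:** To prove (7), assume that $B=B(p,q)$ is finite. Then $r=e^B\sqrt{pq}$ is a log-concave density, and $D(r\|p)+D(r\|q)=2B$. The triangle inequality for $\sqrt\Delta$ and Theorem 2 give

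$$\Delta(\Sigma_p,\Sigma_q)\le2\Delta(\Sigma_p,\Sigma_r)+2\Delta(\Sigma_q,\Sigma_r)\le4B/c_0.$$

The lower bound in (8) is Lemma 1. The first upper bound is achieved by the MPM hyperplane. The second follows from (7) and $\min(p,q)\le\sqrt{pq}$. These three bounds imply the last assertion of the theorem.

For the remaining bound, we tilt each class toward the other. Put $\eta=\kappa_*/(1+\kappa_*)$ and define the log-concave densities

$$\hat p=p\,e^{\eta t_x}/Z_x,\qquad\hat q=q\,e^{\eta t_y}/Z_y.$$

By (4), both normalizing constants are at most

$$1+\int_0^\infty\eta e^{\eta s}e^{1-s}\,ds=1+e\kappa_*=:e^L.$$

Since $t_x$ has mean zero under $p$, we have $D(p\|\hat p)=\log Z_x\le L$. Likewise $D(q\|\hat q)\le L$.

Let $\hat B=B(\hat p,\hat q)$. We may assume that it is finite, since otherwise $\varepsilon(p,q)=0$. Apply the triangle inequality along $p,\hat p,\hat q,q$, using Theorem 2 for the outer steps and (7) for the middle step. This gives $\sqrt{c\Delta}\le\sqrt L+\sqrt{\hat B}$, so

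$$2\hat B\ge c\Delta-2L.$$

By (2) and $\eta\kappa_*\ge\kappa_*-1$,

$$\min(p,q)\le p^{w_x}q^{w_y}\le e^{L+1-\kappa_*}\,\hat p^{\,w_x}\hat q^{\,w_y}.$$

If $w=w_x$, then $\hat p^{\,w_x}\hat q^{\,w_y}=(\sqrt{\hat p\hat q})^{2w}\hat q^{\,1-2w}$, whose integral is at most $e^{-2w\hat B}$ by Hölder's inequality. The case $w=w_y$ is symmetric. Since $2w\le1$, we obtain

$$\varepsilon(p,q)\le\tfrac12e^{2L+1-\kappa_*-cw\Delta}\le2(1+3\kappa_*)^2e^{-\kappa_*-cw\Delta}.\qquad\square$$

### 2.3 Geometric Interpretation

The point $z_*$ is where the two Mahalanobis ellipsoids of radius $\kappa_*$ touch (Lanckriet et al., 2002). Without shape constraints, each class can put mass arbitrarily close to $1/(1+\kappa_*^2)$ on this point (Marshall and Olkin, 1960). An atom carries no trace of the covariance of its class, so $\Delta$ plays no role.

In Lemma 1, each class instead reaches $z_*$ along an exponential tail, at a cost of $e^{-\kappa_*}$. Each keeps its own shape on arrival, and the mismatch of shapes costs a further factor. Theorem 3 shows that other log-concave classes cannot reduce the total exponent by more than a constant factor.

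The balance $w$ appears because the meeting point can move. If one class is narrow along $a_*$, moving toward it raises its density greatly and lowers the density of the other only slightly. The narrow class can then absorb the mismatch. Indeed, for every $w\in(0,1/2]$ and integer $m\ge1$, there are moments with balance $w$, margin $\kappa_*=m$ and $\Delta\ge m/17$ for which (see Appendix A)

$$\varepsilon_*\ge\frac w{20}\,e^{-\kappa_*-17w\Delta}.\tag{9}$$

Letting $m\to\infty$ shows that the coefficient $cw$ in (8) has the best possible order.

### 2.4 Additional Remarks

Take $\bar x=\bar y=0$, $\Sigma_x=I$ and $\Sigma_y=2I$. Then $\Delta=\frac n2\log\frac98$, so $\varepsilon_*=e^{-\Theta(n)}$.

Log-concavity of just one class does not suffice. The pair $\mathcal N(0,I)$ and $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,3I)$ has Bayes error at least $1/4$. The pair $\frac13\mathcal N(0,2I)+\frac23\mathcal N(0,I/2)$ and $\mathcal N(0,2I)$ has Bayes error at least $1/6$.

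The classifier must also depend on more than the two moments. Suppose that it assigns a fixed region $R$ to class $y$. Either it errs on $\mathcal N(0,2I)$ with probability above $1/2$, or $R$ has probability at least $1/2$ under this law.

In the second case, write $\mathcal N(0,2I)$ as the average of $\mathcal N(v,I)$ over $v\sim\mathcal N(0,I)$. Since $\Pr\{\|v\|>2\sqrt n\}\le1/4$, some $v$ with $0<\|v\|\le2\sqrt n$ has $\mathcal N(v,I)(R)\ge1/4$. Let $p$ be a unit-variance Laplace density along $v$ times a standard Gaussian on $v^\perp$. From $\sqrt2|s|\le1+s^2/2$, we see that $p$ is at least $\frac12e^{-\sqrt2\|v\|}$ times the density of $\mathcal N(v,I)$. The error on this log-concave class is therefore at least $\frac18e^{-\sqrt{8n}}$.

### 2.5 Link with Earlier Bounds

For Gaussians with equal means, $B=\Delta/2$ (Kailath, 1967). Thus (7) is optimal up to the constant for every pair of covariance matrices. Frigyik and Gupta (2012) study the largest Bayes error compatible with given moments, without shape constraints, and use the MPM as an upper bound.

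For log-concave measures, Boedihardjo and Xie (2026) study separation through the concentration of quadratic forms. By Section 2.4, a form chosen from the moments cannot give an exponent of order larger than $\sqrt n$ in the example above, however sharp the concentration inequality. The slicing theorem gives exponent of order $n$ for covariances $I$ and $\lambda I$ once $\lambda$ exceeds a large constant, and we use that argument in Section 3.5. The main difficulty lies in eigenvalue ratios near one.

Eldan and Klartag (2014) and Eldan (2013) use thin-shell estimates to compare the covariances of two log-concave densities whose supremum convolution has a small integral. Our use of (1) follows this idea. The additional step is to make the comparison after a common noisy observation.

An input as strong as (1) is unavoidable. Let $p$ be centered with covariance $I$, let $M\succeq0$, and apply Theorem 2 to $r\propto p\,e^{-tz^TMz}$. Expanding both sides to second order as $t\downarrow0$ yields $\operatorname{Var}_p(z^TMz)\le4\|M\|_F^2/c_0$.

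## 3 Covariances and Relative Entropy

In this section we prove Theorem 2. The main step is a comparison of the traces of $\Sigma_p$ and $\Sigma_r$. We first make it when $p$ is strongly log-concave. Conditioning on a noisy observation then reduces the general case to this one.

### 3.1 Notation and Tools

Let $z$ be log-concave with covariance $\Sigma$, let $u=z-\mathbf Ez$, and let $g$ be a function of $z$ with standard deviation $v$. Then

$$\|\operatorname{Cov}(u,g)\|\le\|\Sigma\|^{1/2}v,\qquad\|\operatorname{Cov}(uu^T,g)\|_F\le\sqrt8\,\|\Sigma\|\,v,\qquad\operatorname{Var}\|u\|^2\le8\|\Sigma\|_F^2.\tag{10}$$

The first bound is the Cauchy–Schwarz inequality. For the second, pair the left side with a symmetric $M$ of unit Frobenius norm and use (1). The third is (1) with $M=I$.

A density $p$ is *$\tau$-strongly log-concave* if $p(z)e^{\tau\|z\|^2/2}$ is log-concave. For $\tau>0$ this implies $\Sigma_p\preceq I/\tau$ (Brascamp and Lieb, 1976). We also use the chain rule and the data processing inequality for relative entropy, together with the variational bound

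$$\mathbf E_rf\le D(r\|p)+\log\mathbf E_pe^f.\tag{11}$$

### 3.2 The Strongly Log-Concave Case

The next proof follows the covariance along Gaussian tilts. Brazitikos and Milman (2026) use this device to derive small-ball estimates from variance bounds.

**Lemma 4** *If $p$ is 1-strongly log-concave and $r$ is log-concave, then*

$$|\operatorname{Tr}\Sigma_r-\operatorname{Tr}\Sigma_p|\le6D(r\|p)+C\|\Sigma_p\|_F^2.$$

**Proof of lemma:** Translate both densities so that $p$ is centered. For $|t|\le1/4$, the density $p_t\propto p\,e^{t\|z\|^2}$ is $\frac12$-strongly log-concave. Let $m_t$ be its mean and $S_t\preceq2I$ its covariance. Let $v_t$ be the standard deviation of $\|z\|^2$ under $p_t$, and put $G_t=(\|S_t\|_F^2+\|m_t\|^2)^{1/2}$.

Expanding $\|z\|^2$ around $m_t$ and using (10), we get

$$v_t\le\sqrt8\,\|S_t\|_F+2\sqrt2\,\|m_t\|\le4G_t.$$

With $u=z-m_t$, the derivatives of the moments are $m_t'=\operatorname{Cov}_t(u,\|z\|^2)$ and $S_t'=\operatorname{Cov}_t(uu^T,\|z\|^2)$. By (10), $\|m_t'\|^2\le2v_t^2$ and $\|S_t'\|_F^2\le32v_t^2$. Hence $|G_t'|\le6v_t\le24G_t$, and so $G_t\le e^6\|\Sigma_p\|_F$.

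The function $\psi(t)=\log\mathbf E_p\exp(t(\|z\|^2-\operatorname{Tr}\Sigma_p))$ has $\psi(0)=\psi'(0)=0$ and $\psi''(t)=v_t^2$. Therefore $\psi(\pm1/4)\le C\|\Sigma_p\|_F^2$, and (11) gives

$$\big|\mathbf E_r\|z\|^2-\operatorname{Tr}\Sigma_p\big|\le4D(r\|p)+C\|\Sigma_p\|_F^2.$$

Every linear tilt of $p$ has covariance at most $I$, so $\log\mathbf E_pe^{b^Tz}\le\|b\|^2/2$. Applying (11) to $f=b^Tz$ with $b=\mathbf E_rz$ gives $\|\mathbf E_rz\|^2\le2D(r\|p)$. The lemma follows because $\operatorname{Tr}\Sigma_r=\mathbf E_r\|z\|^2-\|\mathbf E_rz\|^2$. □

### 3.3 The Effect of a Noisy Observation

Let $z\sim p$, and observe $\theta=z+\xi$, where $\xi$ is independent of $z$ and has the standard Gaussian law $\gamma$. The posterior density is

$$p_\theta(z)=p(z)\,e^{\theta^Tz-\|z\|^2/2}/Z(\theta).$$

It is defined and 1-strongly log-concave for every $\theta\in\mathbb R^n$. Denote its mean by $m_p(\theta)$ and its covariance by $A_p(\theta)\preceq I$.

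The following lemma adapts the covariance bound of Guan (2024), with $\|\Sigma_p\|_F^2$ in place of the dimension. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 5** *If $p$ is centered and log-concave and $\theta\sim p*\gamma$, then each of*

$$\mathbf E\|A_p(\theta)\|_F^2,\qquad\mathbf E\|m_p(\theta)\|^2,\qquad W_2^2(p*\gamma,\gamma)$$

*is at most $C\|\Sigma_p\|_F^2$.*

**Proof of lemma:** We use the stochastic localization of Eldan (2013) in its filtering form (see Klartag and Lehec, 2025b). Let $\theta_t=tz+\beta_t$, where $\beta$ is a Brownian motion independent of $z$. The conditional density of $z$, given the path up to time $t$, is proportional to $p(z)e^{\theta_t^Tz-t\|z\|^2/2}$ and is thus log-concave. Its mean $m_t$ and covariance $A_t$ satisfy

$$dm_t=A_t\,dW_t,\qquad dA_t=\sum_lH_{l,t}\,dW_{l,t}-A_t^2\,dt.$$

Here $W$ is a standard Brownian motion, and $H_{l,t}$ is the conditional expectation of $u_l\,uu^T$ with $u=z-m_t$.

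Let $\Phi(A)=\operatorname{Tr}A-\log\det(I+A)$. For $s\ge0$,

$$\frac{s^2}{2(1+s)}\le s-\log(1+s)\le\frac{s^2}2.\tag{12}$$

Itô's formula and (10) give (see Appendix B)

$$\text{drift of }\Phi(A_t)\ \le\ 26\,\Phi(A_t)-\|A_t\|_F^2.\tag{13}$$

The drift of $\|m_t\|^2$ is $\|A_t\|_F^2$. Thus $e^{-26t}(\Phi(A_t)+\|m_t\|^2)$ is a nonnegative local supermartingale, and hence a supermartingale. Since $m_0=0$,

$$\mathbf E\big[\Phi(A_1)+\|m_1\|^2\big]\le e^{26}\Phi(\Sigma_p)\le C\|\Sigma_p\|_F^2.$$

As $A_1\preceq I$, (12) gives $\Phi(A_1)\ge\|A_1\|_F^2/4$. This proves the first two bounds.

The density of $p*\gamma$ relative to $\gamma$ is $Z$, and $\nabla\log Z=m_p$. The Gaussian transportation inequality (Talagrand, 1996) and logarithmic Sobolev inequality (Gross, 1975) yield

$$W_2^2(p*\gamma,\gamma)\le2D(p*\gamma\|\gamma)\le\mathbf E\|m_p(\theta)\|^2.\qquad\square$$

### 3.4 Comparing the Traces

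**Lemma 6** *There is a universal constant $C_1$ such that all centered log-concave densities $p,r$ satisfy*

$$|\operatorname{Tr}\Sigma_r-\operatorname{Tr}\Sigma_p|\le C_1\big(D(r\|p)+F^2\big),\qquad F^2=\|\Sigma_p\|_F^2+\|\Sigma_r\|_F^2.$$

**Proof of lemma:** By Lemma 5, both $r*\gamma$ and $p*\gamma$ are within $W_2$-distance $CF$ of $\gamma$. We can therefore couple $\theta\sim r*\gamma$ and $\theta'\sim p*\gamma$ so that $\mathbf E\|\theta-\theta'\|^2\le CF^2$. We compare consecutive terms of the sequence

$$\operatorname{Tr}\Sigma_r,\quad\mathbf E\operatorname{Tr}A_r(\theta),\quad\mathbf E\operatorname{Tr}A_p(\theta),\quad\mathbf E\operatorname{Tr}A_p(\theta'),\quad\operatorname{Tr}\Sigma_p.$$

By the law of total variance, the first and last differences have absolute values $\mathbf E\|m_r(\theta)\|^2$ and $\mathbf E\|m_p(\theta')\|^2$. Both are at most $CF^2$ by Lemma 5.

Consider the third difference. The derivative of $A_p$ along a unit vector $b$ is the posterior covariance $\operatorname{Cov}(uu^T,b^Tz)$. Since $A_p\preceq I$ everywhere, (10) gives

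$$\|\partial_bA_p\|_F\le\sqrt8,\qquad|\partial_b\operatorname{Tr}A_p|\le\sqrt8\,\|A_p\|_F.$$

On the segment from $\theta'$ to $\theta$ we thus have

$$\|A_p\|_F\le R:=\|A_p(\theta')\|_F+\sqrt8\,\|\theta-\theta'\|.$$

Lemma 5 and the choice of coupling give $\mathbf ER^2\le CF^2$. Integrating along the segment,

$$|\operatorname{Tr}A_p(\theta)-\operatorname{Tr}A_p(\theta')|\le\sqrt8\,R\,\|\theta-\theta'\|\le R^2.$$

So the third difference is at most $CF^2$ in absolute value.

For the second difference, apply Lemma 4 to the two posteriors at the same observation:

$$|\operatorname{Tr}A_r(\theta)-\operatorname{Tr}A_p(\theta)|\le6D(r_\theta\|p_\theta)+CR^2.$$

The chain rule gives $\mathbf ED(r_\theta\|p_\theta)=D(r\|p)-D(r*\gamma\|p*\gamma)\le D(r\|p)$ whenever $D(r\|p)$ is finite. Taking expectations completes the proof. □

### 3.5 From Traces to Eigenvalues

**Proof of Theorem 2:** Assume that $D=D(r\|p)$ is finite. Let $\lambda_i$ be the eigenvalues of $\Sigma_p^{-1}\Sigma_r$, and define $\delta_i$ as in (5). We first show that

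$$\sum_i\delta_i^2\le CD.\tag{14}$$

Replace each density by the law of the difference of two independent samples from it. The new densities are centered and log-concave, the $\lambda_i$ are unchanged, and the relative entropy is at most $2D$. Choose linear coordinates in which their covariances are $\operatorname{diag}((1-\delta_i)/2)$ and $\operatorname{diag}((1+\delta_i)/2)$.

Let $J=\{i:\delta_i>0\}$ and $Q=\sum_{i\in J}\delta_i^2$. If $J$ is nonempty, push both densities forward by

$$z\mapsto\big(\sqrt{\rho|\delta_i|}\;z_i\big)_{i\in J},\qquad\rho=\frac1{2C_1}.$$

The images are centered and log-concave, with relative entropy at most $2D$. Their covariance traces differ by $\rho Q$, and they have $F^2\le\rho^2Q$. Lemma 6 gives $\rho Q\le2C_1D+\rho Q/2$, so $Q\le8C_1^2D$. The same argument applies to $\{i:\delta_i<0\}$. This proves (14).

When $|\delta_i|\le1/2$, the $i$th term of (5) is at most $\delta_i^2$, so (14) controls these terms. Every other term is at most $\frac12|\log\lambda_i|$, and by (14) there are at most $CD$ of them.

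To bound those terms, we use two facts about a log-concave density $f$ on $\mathbb R^k$:

$$(2\pi e)^{-k/2}\le(\sup f)\sqrt{\det\Sigma_f}\le C^k,\qquad\int\sqrt f\le\frac{2^k}{\sqrt{\sup f}}.\tag{15}$$

The bound $C^k$ is the slicing theorem (Klartag and Lehec, 2025a), in its equivalent form for densities (Ball, 1988). The lower bound holds because the entropy of $f$ is at least $-\log\sup f$ and at most that of the Gaussian with the same covariance. The last inequality follows by integrating $\sqrt{f(z)f(z_0)}\le f((z+z_0)/2)$ over $z$ and taking the supremum over $z_0$.

Return to the original $p$ and $r$, in coordinates that diagonalize both covariances. Let $p'$ and $r'$ be their marginals on the $k$ coordinates with $\delta_i>1/2$, if there are any. Data processing, Jensen's inequality and (15) give

$$e^{-D/2}\le\int\sqrt{p'r'}\le2^k\Big(\frac{\sup r'}{\sup p'}\Big)^{1/2}\le C^k\prod_{\delta_i>1/2}\lambda_i^{-1/4}.$$

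Hence $\sum_{\delta_i>1/2}\log\lambda_i\le2D+Ck\le CD$. For the coordinates with $\delta_i<-1/2$, exchange $p'$ and $r'$ in the middle inequality to get $\sum_{\delta_i<-1/2}|\log\lambda_i|\le CD$. Adding the three groups of terms gives $\Delta(\Sigma_p,\Sigma_r)\le CD$. □

## 4 Kernelization

Lanckriet et al. (2002) obtain nonlinear boundaries from hyperplanes in a feature space. We show that one Gaussian kernel, chosen from the covariances alone, suffices to reach the order of the exponent in Theorem 3. With $N$ as in (6), let

$$K(z_1,z_2)=\exp\big(-\tfrac12(z_1-z_2)^TN^{-1}(z_1-z_2)\big)=\langle\varphi(z_1),\varphi(z_2)\rangle.$$

To classify $z$, draw $\xi\sim\mathcal N(0,N)$ and choose class $x$ if

$$\big\langle\mathbf E\varphi(x)-\mathbf E\varphi(y),\ \varphi(z+\xi)\big\rangle\ge0.\tag{16}$$

**Corollary 7** *For equally likely log-concave classes, rule (16) errs with probability at most $\min\{e^{1-\kappa_*/\sqrt2},\ \frac12e^{-c\Delta/4}\}$.*

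**Proof of corollary:** The functions $\mathbf EK(x,\cdot)$ and $\mathbf EK(y,\cdot)$ are the same multiple of the densities of $x+\xi$ and $y+\xi$. So (16) is the Bayes rule for these two log-concave classes, whose covariances are $\Sigma_x+N$ and $\Sigma_y+N$. By (6), their margin is at least $\kappa_*/\sqrt2$.

Each eigenvalue $\lambda$ in (5) becomes $\lambda'=\lambda(2+\lambda)/(1+2\lambda)$. For $\lambda=s^2$ with $s\ge1$, the inequality $\lambda'\ge s$ reduces to $(s-1)(s^2-s+1)\ge0$. Inverting $\lambda$ inverts $\lambda'$, so $|\log\lambda'|\ge\frac12|\log\lambda|$ in all cases.

The terms of (5) equal $\log\cosh(\frac12\log\lambda_i)$, and $\cosh2t\le\cosh^4t$. The new divergence is therefore at least $\Delta/4$. Now apply Theorem 3. □

Taking the majority decision over $\xi$ makes the rule deterministic and at most doubles its error. The corollary assumes exact means in feature space and makes no claim about the sample size needed to estimate them.

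## 5 Conclusions

Without shape constraints, the MPM guarantee is within a factor of two of the worst-case Bayes error. For log-concave classes, we have shown that the worst-case Bayes error has exponent of order $1+\kappa_*+\Delta$, in every dimension and for all means and positive definite covariances. When $\Delta$ is bounded, the MPM hyperplane remains optimal in the worst case up to a constant factor. When $\Delta$ is large, every log-concave pair is separated by its covariances at least as well as centered Gaussians are, up to a constant in the exponent.

Several questions remain. Our constant $c$ is very small, and its best value is unknown. We do not know whether the factor $(1+3\kappa_*)^2$ in (8) can be removed. It would also be useful to know how the attainable exponent grows with the size of a training sample, since the two moments alone do not suffice to reach it.

## A Proof of Expression (9)

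Write points of $\mathbb R^{1+m}$ as $(z_1,v)$. In the first coordinate, give class $x$ mean $m$ and standard deviation $w$, and give class $y$ mean 0 and standard deviation $1-w$. Independently of $z_1$, let $v$ have law $\mathcal N(0,I)$ in class $x$ and $\mathcal N(0,2I)$ in class $y$.

Then $a_*$ is the first coordinate vector, $\kappa_*=m$, and $\Delta\ge\frac m2\log\frac98\ge m/17$. Let $t_x$ and $t_y$ have the density $h$ of Lemma 1 under their respective classes.

Consider the set on which $\|v\|^2\le4m$ and $t_y=\kappa_*+ws$ for some $s\in[m,m+1]$. On this set, (2) gives $t_x=\kappa_*-(1-w)s\ge-1$, and

$$\frac pq=\frac{1-w}w\,e^{s}\,2^{m/2}e^{-\|v\|^2/4}\ge1.$$

Under $q$, the condition on $v$ has probability at least $1/2$ by Markov's inequality. The condition on $t_y$ has probability at least $we^{-3/2-\kappa_*-wm}$. Thus

$$\varepsilon(p,q)\ge\frac w4e^{-3/2-\kappa_*-wm}\ge\frac w{20}e^{-\kappa_*-17w\Delta},$$

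which proves expression (9).

## B Proof of Expression (13)

The first derivative of $\Phi$ at $A$ is $I-(I+A)^{-1}$. Its second derivative in a symmetric direction $H$ is $\operatorname{Tr}((I+A)^{-1}H(I+A)^{-1}H)$.

Fix $t$ and evaluate the drift in an orthonormal eigenbasis of $A_t$, with eigenvalues $s_i$. Let $T_{ijl}$ be the conditional third moments of the standardized vector $A_t^{-1/2}u$. The drift of $\Phi(A_t)$ is

$$-\sum_i\frac{s_i^3}{1+s_i}+\frac12\sum_{i,j,l}\frac{s_is_js_l}{(1+s_i)(1+s_j)}\,T_{ijl}^2.$$

Apply the second bound in (10) to the standardized vector, with $g$ its $i$th coordinate. This gives $\sum_{j,l}T_{ijl}^2\le8$ for every $i$, as observed by Letwin (2026).

Put $\chi(s)=s^2/(1+s)$. The coefficient of $T_{ijl}^2$ inside the sum is at most $\chi(\max(s_i,s_j,s_l))$, and hence at most $\chi(s_i)+\chi(s_j)+\chi(s_l)$. Since $T$ is symmetric, the second term of the drift is at most $12\sum_i\chi(s_i)$.

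The first term equals $\sum_i\chi(s_i)-\|A_t\|_F^2$. By (12), $\sum_i\chi(s_i)\le2\Phi(A_t)$. The drift is therefore at most $26\,\Phi(A_t)-\|A_t\|_F^2$, which proves expression (13).

## References

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84.

Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Boedihardjo, M. T. and Xie, Y. (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

Brazitikos, S. and Milman, E. (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.

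Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569.

Eldan, R. and Klartag, B. (2014). Dimensionality and the stability of the Brunn–Minkowski inequality. *Annali della Scuola Normale Superiore di Pisa*, 13. arXiv:1110.6584.

Frigyik, B. A. and Gupta, M. R. (2012). Bounds on the Bayes error given moments. *IEEE Transactions on Information Theory*, 58:3606–3612.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15:52–60.

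Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35.

Klartag, B. and Lehec, J. (2025b). Isoperimetric inequalities in high-dimensional convex sets. *Bulletin of the American Mathematical Society*, 62.

Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C., and Jordan, M. I. (2002). A robust minimax approach to classification. Report UCB/CSD-02-1218, University of California, Berkeley.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358.

Marshall, A. W. and Olkin, I. (1960). Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31:1001–1014.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

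Sra, S. (2016). Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144:2787–2797.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.
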